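# Deciding When Is Easier Than Deciding: The Sample Complexity of Testing Operational Suboptimality

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does it take to learn that a deployed decision should be revised? Re-optimizing $d$ decision variables to accuracy $\varepsilon$ can require order $d/\varepsilon^2$ observations. We show that detecting the need to do so is polynomially cheaper. For every convex feasible set and every differentiable convex loss with bounded slopes, an interior decision can be tested for optimality with $O(d^{2/3}\varepsilon^{-4/3}+\sqrt d\,\varepsilon^{-2})$ observations, whatever their distribution. More generally, suppose that $r$ constraints are active, the planner's preference is one of $e^H$ unknown candidates, and the error probability is $\delta$. With $s\asymp H+\log(1/\delta)$, the minimax sample size is
$$\Theta\big(d^{2/3}s^{1/3}\varepsilon^{-4/3}+(\sqrt{ds}+r)\varepsilon^{-2}\big)$$
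for all $s$ up to $d/\mathrm{polylog}(d)$. A tolerance $\tau\ge\varepsilon^3$ costs a further $d^{1+o(1)}\tau/\varepsilon^3$ observations, which can be polynomially more than in discrete distribution testing. The main tool is a sublinear test for the mean of a bounded random vector in an arbitrary normed space.

## 1 Introduction

An organization that has optimized a plan usually keeps it until there is evidence against it. Zheng, Wiberg, and Zhu (2026) formalized that evidence as a test of the plan's optimality gap under the current distribution, with the planner's preferences known only through the plan itself. Their procedure, `RADAR`, solves the problem again on half of the new data and compares the two solutions on the other half. Its guarantees are asymptotic, in fixed dimension. Because the audit begins by re-optimizing, it leaves a basic question open: *can one know that a decision needs revision long before one has the data to revise it?* There are two obstacles.

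First, the feasible set dictates the geometry. For linear losses the gap is essentially a norm of the mean gradient, and any norm can occur. Known sublinear tests rely on Euclidean structure or on a discrete alphabet. The noise covariance is also unknown and cannot be estimated from fewer than $d$ observations. Second, the null hypothesis allows many explanations of the data. A nonzero gradient may be excused by another preference, by an active constraint, or by the tolerance, and all of these must be refuted together.

We address both obstacles with `SONAR` (Sublinear Optimality test by Norm-Adapted Reweighting). Our contributions are threefold. First, we prove finite-sample guarantees for every convex feasible set, with no identification assumption on the preference. Second, we prove matching lower bounds, which determine the worst-case cost of dimension, hidden preferences, active constraints and confidence up to universal constants. Third, we determine the cost of a tolerance $\tau\ge\varepsilon^3$ up to a factor $d^{o(1)}$.

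*Related Work.* Statistical assessment of a candidate solution goes back to gap estimators (Mak, Morton, and Wood 1999) and tests of optimality conditions (Shapiro and Homem-de-Mello 1998). Savings over learning are known in particular models. Kong and Valiant (2018) estimate the best attainable error of linear regression from sublinear data, and Wu and Rus (2027) save a logarithmic factor when certifying stopping policies.

The closest results concern testing whether two distributions on $d$ symbols are equal, which embeds in our problem when the feasible set is a cube. Chan et al. (2014) found the rate $d^{2/3}\varepsilon^{-4/3}+\sqrt d\,\varepsilon^{-2}$. Diakonikolas et al. (2021) found its dependence on $\delta$, and Canonne et al. (2022) found the price of tolerance. We show that the first two rates hold in every norm and that the third does not. Our reweighting is a matrix form of the flattening of Diakonikolas and Kane (2016), and it resembles the spectral regularization of Hagrass, Sriperumbudur, and Li (2024). Blanchard and Fermanian (2021) test means with unknown covariance in Hilbert norms. Lugosi and Mendelson (2019) estimate means in general norms, and we borrow their uniform median-of-means argument.

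## 2 Problem Setup

We observe $n$ i.i.d. contexts from a baseline law $\mathbb P_0$ and, independently, $m$ from a target law $\mathbb P_1$. The feasible set $\mathcal Z$ is compact and convex, has dimension at most $d$, and contains the incumbent $z_0$. We work in the span of $\mathcal Z-z_0$. For a preference $\theta\in\Theta$, the optimality gap is
$$\Delta(\theta,\mathbb P)=\mathbb E_{\mathbb P}f(z_0;X,\theta)-\inf_{z\in\mathcal Z}\mathbb E_{\mathbb P}f(z;X,\theta).$$

**Assumption 2.1 (Bounded slopes).** The loss is integrable in $X$, convex in $z$, and differentiable at $z_0$. The vector $g(x,\theta)=-\nabla_zf(z_0;x,\theta)$ satisfies $|\langle g(x,\theta),z-z_0\rangle|\le1$ for all $x,\theta$ and $z\in\mathcal Z$.

Let $K=\operatorname{conv}\big((\mathcal Z-z_0)\cup(z_0-\mathcal Z)\big)$, and define
$$\|v\|=\max_{y\in K}\langle y,v\rangle,\qquad h(v)=\max_{z\in\mathcal Z}\langle v,z-z_0\rangle,\qquad \Delta^{\rm lin}(\theta,\mathbb P)=h\big(\mathbb E_{\mathbb P}\,g(X,\theta)\big).$$
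The unit ball of $\|\cdot\|$ is the polar body $K^\circ$, which contains every $g(x,\theta)$. Distances refer to this norm, and $h$ is $1$-Lipschitz for it. We write $|\cdot|$ for the Euclidean norm.

Convexity gives $\Delta\le\Delta^{\rm lin}$, with equality for affine losses. Directional derivatives commute with the expectation by monotone convergence, so $\Delta=0$ if and only if $\Delta^{\rm lin}=0$.

Fix $\varepsilon_0,\varepsilon\in(0,1]$ and $0\le\tau\le\varepsilon/2$. We test
$$\begin{aligned}
H_0&:\ \text{some }\theta\in\Theta\text{ has }\Delta(\theta,\mathbb P_0)=0\text{ and }\Delta^{\rm lin}(\theta,\mathbb P_1)\le\tau,\\
H_1&:\ \text{every }\theta\in\Theta\text{ has }\Delta(\theta,\mathbb P_0)\ge\varepsilon_0\text{ or }\Delta(\theta,\mathbb P_1)\ge\varepsilon.
\end{aligned}$$
If $\tau=0$ or the loss is affine, $H_0$ contains the null of Zheng, Wiberg, and Zhu. Otherwise the tolerance applies to the linearized gap. Under $H_1$, every preference that nearly explains the incumbent now finds it inadequate. Under their compactness and continuity conditions, this holds for some $\varepsilon_0>0$ whenever their identified range of gaps lies above $\varepsilon$.

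**Assumption 2.2 (Rank of the incumbent).** There are a subspace $R$ of dimension at most $r$ and a constant $\chi\ge1$ such that $h(v)\le\tau$ implies $\operatorname{dist}(v,R)\le\chi\tau$.

**Remark 2.3.** For $\tau=0$, take $R$ to be the span of the normal cone at $z_0$. Then $r=0$ in the interior and $r=1$ at a smooth boundary point. For a polytope $\{z:\langle a_j,z\rangle\le b_j\}$, linear programming duality gives the assumption for every $\tau$ if all but $r$ constraints have slack at least $\|a_j\|/\chi$. By homogeneity, the assumption at any $\tau$ implies the assumption at $0$.

Let $\zeta=\min(\varepsilon,\varepsilon_0)/(1000d)$. Let $\Theta_0\subseteq\Theta$ be a finite $\zeta$-net for the distance $\sup_x\|g(x,\theta)-g(x,\theta')\|$. For an error probability $\delta\le1/10$, put
$$s=\log(16|\Theta_0|/\delta),\qquad \ell=\log(ed).$$
A finite $\Theta$ is its own net. A bounded Lipschitz family with $p$ parameters has $\log|\Theta_0|=O(p\log(1/\zeta))$. Throughout, $C$ and $c$ denote positive universal constants.

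## 3 Proposed Method

The test asks whether any mean gradient compatible with adequacy can explain the data. It never estimates the new optimizer.

### 3.1 Norm-Adapted Optimality Test

Fix $\theta\in\Theta_0$ and compute $g_i=g(X_i,\theta)$ on the target sample. Form three folds of size $N=2\lfloor m/6\rfloor$.

*Step 1: Splitting the Geometry.* Put $k=N\varepsilon^2/10^5$. Lemma A.1 constructs a set $\mathcal Y\subset K$ of at most $e^{3k}$ directions and a linear map $U$, neither depending on the data. The directions are few enough to be checked one at a time. The map $U$ supplies a Euclidean norm for whatever they miss.

*Step 2: Flattening the Noise.* From the first fold, compute the mean $\bar g$ and
$$W=\Big(I+\frac1N\sum_{i=1}^N(Ug_i)(Ug_i)^\top\Big)^{-1/2}U.\tag{1}$$
This map shrinks directions in which the noise is large. It does not erase the signal, because Lemma A.1 guarantees that, for every sample and every $v$,
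$$\|v\|\le5\max_{y\in\mathcal Y}|\langle y,v\rangle|+9|Wv|.\tag{2}$$

*Step 3: Testing Procedure.* Let $B=\lceil C_2s\rceil$ for a large universal constant $C_2$, and put $\eta=B/N$ and $a=\varepsilon/40$. Cut each remaining fold into $B$ blocks of size $b=\lfloor N/B\rfloor$, with block means $Y_i$ and $Y_j'$. The candidate explanations are
$$\mathcal C=\Big\{u:\ \operatorname{dist}(u,\{h\le\tau\})\le\zeta+\eta,\ \ \max_{y\in\mathcal Y}|\langle y,\bar g-u\rangle|\le\varepsilon/50\Big\}.$$
Define $G(u)_{ij}=\langle W(Y_i-u),W(Y'_j-u)\rangle$. We say that $\theta$ *passes* if, for some $u\in\mathcal C$, the matrix $G(u)$ has a submatrix with at least $0.9B$ rows, at least $0.9B$ columns, and operator norm at most $Ba^2/10$.

Run the same steps on the baseline sample with $(0,\varepsilon_0)$ in place of $(\tau,\varepsilon)$. `SONAR` rejects $H_0$ when no $\theta\in\Theta_0$ passes in both domains.

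*Sequential Monitoring Extension.* Keep the baseline sample fixed and apply the test to consecutive disjoint windows of $m$ observations. Raise an alarm when two adjacent windows both reject.

### 3.2 Theoretical Guarantees

Define
$$\rho=\frac1{\varepsilon^2}\Big[\sqrt{\frac sd}+\ell^{3/2}\Big\{\Big(\frac sd\Big)^{2/3}+\frac{\chi\tau}{\varepsilon}\Big\}\Big],\qquad \mathsf N(\tau,\varepsilon)=d\,(\rho+\rho^{2/3})+\frac r{\varepsilon^2}.$$

**Theorem 3.1 (Validity and power for every feasible set).** *Suppose Assumptions 2.1 and 2.2 hold and $s\le d$. If $n\ge C\,\mathsf N(0,\varepsilon_0)$ and $m\ge C\,\mathsf N(\tau,\varepsilon)$, then both error probabilities of `SONAR` are at most $\delta$.*

With a known preference, fixed $\delta$ and $r=\tau=0$, the sample size is $O(d^{2/3}\varepsilon^{-4/3}+\sqrt d\,\varepsilon^{-2})$. Equivalently, this many observations distinguish $\mathbb Eg=0$ from $\|\mathbb Eg\|\ge\varepsilon$ for a random vector in the unit ball of any $d$-dimensional normed space.

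For the converse, take $n=m$ and $\varepsilon_0=\varepsilon$. Consider all problems satisfying Assumptions 2.1 and 2.2 with $\chi=1$ and $\log|\Theta|\le H$. Let $m^\star$ be the least $m$ for which each of them admits a test with both errors at most $\delta$. In the next two theorems, $d\ge C$, $\varepsilon\le c$, $r\le d$, and $s=H+\log(16/\delta)\le d$. Write
$$\Psi(d,s)=\frac{d^{2/3}s^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{ds}}{\varepsilon^2}.$$

**Theorem 3.2 (Minimax sample size).** *For every $\tau\le\varepsilon/2$, we have $m^\star\ge c\,\{\Psi(d,s)+r/\varepsilon^2\}$. If $s\le d/\ell^9$ and $\tau\le\varepsilon\sqrt{s/d}\,/\ell^{3/2}$, then*
$$m^\star\asymp\frac{d^{2/3}s^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{ds}+r}{\varepsilon^2}.$$

Thus $e^H$ possible preferences cost as much as an error probability of $e^{-H}$, while active constraints contribute only additively. The saving over re-optimization disappears when $H$ or $r$ is proportional to $d$.

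**Theorem 3.3 (Price of tolerance).** *For every $\tau\le\varepsilon/2$, even with $r=H=0$,*
$$m^\star\ge(2\ell)^{-6\lceil\sqrt\ell\rceil}\,\frac{d\tau}{\varepsilon^3}.$$
*Consequently, if $\tau\ge\varepsilon^3$ or $s\ge d\varepsilon^4$, then, uniformly as $d\to\infty$,*
$$m^\star=d^{o(1)}\Big\{\Psi(d,s)+\frac r{\varepsilon^2}+\frac{d\tau}{\varepsilon^3}\Big\}.$$

For discrete distributions the tolerance terms are at most of order $d\tau/\varepsilon^2+d\tau^2/\varepsilon^4$ (Canonne et al. 2022). At $\tau/\varepsilon=d^{-1/4}$ and $\varepsilon\le d^{-1/4}$, the discrete problem therefore needs $O(\sqrt d/\varepsilon^2)$ observations. A general feasible set can need $d^{3/4-o(1)}/\varepsilon^2$.

**Corollary 3.4 (Monitoring).** *Suppose an independent stream of length $T$ changes at most once, from $\mathbb P_0$ to $\mathbb P_1$. Take $\delta=\alpha/T$ and sample sizes as in Theorem 3.1. Under $H_0$, the probability of any alarm is at most $\alpha$. Under $H_1$, if at least $3m$ observations follow the change, an alarm occurs no later than $3m$ observations after it with probability at least $1-2\delta$.*

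## 4 Examples

In these examples $z_0=0$, the preference is known, and $f=-\langle g,z\rangle$ unless stated otherwise.

*The Cost of Re-Optimizing.* Let $\mathcal Z=[-1,1]^d$. Let $g=\pm e_j$, where $j$ is uniform and the sign has unknown mean $\pm C\varepsilon$ given $j$. An $\varepsilon$-optimal decision must recover most of these $d$ signs. By Assouad's lemma this takes $\Omega(d/\varepsilon^2)$ observations.

*Failure of the Empirical Benchmark.* Let $\mathcal Z=\{(u,v)\in\mathbb R^{d-1}\times\mathbb R:\|u\|_\infty+|v|\le1\}$. Let $g=(\pm e_j,\varepsilon)$ with uniform index and sign, where $\varepsilon\le1/4$. The gap is $\varepsilon$.

Suppose the benchmark of `RADAR` is fitted on $m'\le(d-1)/(16\varepsilon^2)$ observations, and consider the $\ell_1$ norm of the first $d-1$ coordinates of their mean. Its variance is at most $1/m'$. Its expectation is at least $2\varepsilon$, by the inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ applied to each coordinate. So with probability at least $1-1/(m'\varepsilon^2)$ the benchmark has $v=0$, and the held-out loss differences are symmetric about zero. Theorem 3.1 nevertheless applies with $r=0$.

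*Losses with a Kink.* Take the instances of Theorem 3.3 with $\tau=\varepsilon/2$, and add $\tau$ times the gauge of $\mathcal Z$ to the loss. The gap becomes $(\|\mathbb Eg\|-\tau)_+$, so testing exact optimality needs $d^{1-o(1)}/\varepsilon^2$ observations. Differentiability at $z_0$ therefore cannot be dropped.

*Two-Sample Testing.* Given bounded features $\varphi$ spanning $\mathbb R^d$, take $\mathcal Z=\{z:\sup_x|\langle z,\varphi(x)\rangle|\le1\}$ and $g=(\varphi(X)-\varphi(X'))/2$. The test distinguishes equal feature means from a difference of $2\varepsilon$ on some function in their span bounded by one. Among all $d$-dimensional linear classes, the functions on $d$ symbols are thus the hardest for this task, up to a constant.

## 5 Discussion and Future Work

An audit is polynomially cheaper than re-optimization when preferences and active constraints are few and the tolerance is small relative to the harm one wants to detect. These rates are worst-case over problems, and a particular feasible set may be easier. The results are also statistical: `SONAR` uses exponentially large nets and a search over submatrices, and we do not give an efficient implementation.

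Two quantitative gaps remain. For $s>d/\ell^9$ our bounds differ by logarithmic factors. When both $\tau<\varepsilon^3$ and $s<d\varepsilon^4$, our upper bound has the tolerance term $d(\tau/\varepsilon^3)^{2/3}$ and our lower bound has $d\tau/\varepsilon^3$, up to factors $d^{o(1)}$.

## Appendix A. Theoretical Proofs

### A.1 Cited Results

Let $w(S)=\mathbb E\sup_{y\in S}\langle\gamma,y\rangle$, with $\gamma$ standard Gaussian. Besides symmetrization, contraction, bounded differences and the Golden–Thompson inequality, we use the following facts.

**(F1)** Let $L$ be a symmetric convex body of dimension at most $d$. There is a centered ellipsoid $E$ with $L\subseteq E\subseteq\sqrt d\,L$ (John). There is an invertible $T$ with $w(TL)\,w(T^{-\top}L^\circ)\le Cd\ell$ (the $MM^*$ estimate of Lewis, Figiel, Tomczak-Jaegermann and Pisier; see Pisier 1989, Chapters 2–3).

**(F2)** A $1$-separated subset of $S$ has at most $\exp(Cw(S)^2)$ points, and $w(AS)\le\|A\|_{\rm op}w(S)$. For independent fair signs $\sigma_i$,
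$$\mathbb E\sup_{y\in S}\sum_i\sigma_i\langle x_i,y\rangle\le C\Big\|\sum_ix_ix_i^\top\Big\|_{\rm op}^{1/2}w(S).$$
These follow from Sudakov minoration and Gaussian comparison (Ledoux and Talagrand 1991, Chapters 3–4).

**(F3)** Independent vectors of dimension at most $d$ with $|x_i|^2\le d$ satisfy $\mathbb E\|\sum x_ix_i^\top\|_{\rm op}\le C(\|\sum\mathbb Ex_ix_i^\top\|_{\rm op}+d\ell)$ (Tropp 2015, Theorem 5.1.1).

**(F4)** For unknown laws $p,q$ on $D\ge2$ symbols and $\varepsilon\le c$, testing $p=q$ against $\mathrm{TV}(p,q)\ge\varepsilon$ with errors at most $\delta\le1/3$ needs $c\,\Psi(D,\log(1/\delta))$ observations (Diakonikolas et al. 2021, Theorem 1.2).

**(F5)** For some known law $q$ on $d$ symbols, testing $\mathrm{TV}(p,q)\le\tau$ against $\mathrm{TV}(p,q)\ge\varepsilon$ with errors at most $1/5$ needs $cd\tau/(\varepsilon^2\ell)$ observations when $2\tau\le\varepsilon\le c$ (Canonne et al. 2022, Theorem 1.1).

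### A.2 Lemmas for the Upper Bound

**Lemma A.1 (Splitting the norm).** *Let $k\ge\max(r,1)$. There are $\mathcal Y\subset K$ with $|\mathcal Y|\le e^{3k}$ and a linear map $U$ that vanishes on $R$ and satisfies $|Uv|^2\le d$ on $K^\circ$. Moreover, for any $g_1,\dots,g_N\in K^\circ$, the map $W$ in (1) satisfies (2) and $w(WK^\circ)\le Cd\ell/\sqrt k$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $R^\perp$, and let $L=K\cap R^\perp$. By duality, $\operatorname{dist}(v,R)=\max_{y\in L}\langle y,v\rangle$, and the polar of $L$ in $R^\perp$ is $\Pi K^\circ$. If $R^\perp=\{0\}$, take $U=0$ and use only the last paragraph below.

Take the ellipsoid $\{y:y^\top J_1y\le1\}$ and the map $T$ from (F1). Rescale $T$ so that $w(TL)=c\sqrt k$, and hence $w(T^{-\top}\Pi K^\circ)\le Cd\ell/\sqrt k$. By (F2), some $\mathcal Y_1\subset L$ of size at most $e^k$ is a $1$-net of $L$ for the distance $|T(y-y')|$.

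Put $J=J_1+T^\top T$ and $U=J^{-1/2}\Pi$. The ellipsoid lies in $\sqrt d\,L$, so $|Uv|\le|J_1^{-1/2}\Pi v|\le\sqrt d$ on $K^\circ$. With $\Sigma=N^{-1}\sum_i(\Pi g_i)(\Pi g_i)^\top$,
$$W^\top W=\Pi(J+\Sigma)^{-1}\Pi\preceq\Pi(T^\top T)^{-1}\Pi .$$
The width bound now follows from (F2).

If $y\in L$ has net point $y'$, then $(y-y')^\top(J_1+T^\top T+\Sigma)(y-y')\le4+1+4$. Cauchy–Schwarz gives
$$\operatorname{dist}(v,R)\le\max_{y\in\mathcal Y_1}|\langle y,v\rangle|+3|Wv|.$$

Let $\mathcal Y_2\subset K$ consist of norming functionals for a $\frac12$-net of the unit sphere of $R$, so that $|\mathcal Y_2|\le5^r$. Then $\|v'\|\le2\max_{\mathcal Y_2}|\langle y,v'\rangle|$ for $v'\in R$. Choosing $v'$ nearest to $v$ yields $\|v\|\le2\max_{\mathcal Y_2}|\langle y,v\rangle|+3\operatorname{dist}(v,R)$. Thus (2) holds with $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$. ∎

Write $\lambda=1+d/N$. The next lemma says that reweighting controls the population covariance even when $N\ll d$. A small set must be excluded, because the sample misses a set of mass $s/N$ with probability about $e^{-s}$.

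**Lemma A.2 (Matrix flattening).** *Let $N$ be even and $g_1,\dots,g_N$ be i.i.d. from a law $P$ on $K^\circ$. Call the sample flat if there is a measurable set $\Omega$ such that $S=W\,\mathbb E_P[gg^\top1_\Omega]\,W^\top$ satisfies*
$$P(\Omega^c)\le C_1s/N,\qquad\|S\|_F^2\le C_1d\lambda,\qquad\|S\|_{\rm op}\le C_1\lambda\ell.$$
*For a universal $C_1$, every permutation-invariant event of probability at least $e^{-s}$ contains a flat sample.*

*Proof.* Let $Q$ be $P^N$ conditioned on the event. Then $Q$ is exchangeable and $\mathrm{KL}(Q\|P^N)\le s$. Expectations below are under $Q$.

Let $\nu$ be the conditional law of $g_N$ given the first half of the sample. Every observation in the second half has this conditional law. The chain rule and superadditivity of relative entropy with respect to a product measure give
$$\mathbb E\,\mathrm{KL}(\nu\|P)\le2s/N.\tag{3}$$

Put $x_i=Ug_i$, and let $V_1,V_2$ be the sums of $x_ix_i^\top$ over the two halves. Pair $x_i$ with $x_i'=x_{i+N/2}$ and set
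$$Z_i=\frac{x_i'x_i'^\top-3x_ix_i^\top}{10d},\qquad Z=\sum_iZ_i=\frac{V_2-3V_1}{10d}.$$
Swapping each pair independently with probability $1/2$ preserves $Q$. Fix the pairs and average over the swaps. With $P_i=(x_ix_i^\top+x_i'x_i'^\top)/d$, we have $\mathbb EZ_i=-P_i/10$. Also $Z_i^2\preceq(2x_i'x_i'^\top+18x_ix_i^\top)/(100d)$, so $\mathbb EZ_i^2\preceq P_i/10$. Since $\|Z_i\|_{\rm op}\le1$,
$$\mathbb Ee^{Z_i}\preceq I+\mathbb EZ_i+\mathbb EZ_i^2\preceq I.$$

Work on the span of the $x_i$, whose dimension is at most $q=\min(d,N)$. Iterating the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^Z\le q$. The positive part of $Z$ therefore satisfies $\mathbb E\|Z_+\|_F^2\le q$ and $\mathbb E\|Z_+\|_{\rm op}\le\log(1+q)\le\ell$.

Let $D=(I+V_1/N)^{-1/2}$. Then
$$0\preceq S':=\frac2NDV_2D\preceq6\,D\frac{V_1}ND+\frac{20d}NDZ_+D.$$
The first term on the right has rank at most $q$ and operator norm at most $6$. Since $q\lambda\le2d$, we obtain $\mathbb E\|S'\|_F^2\le Cq\lambda^2\le2Cd\lambda$ and $\mathbb E\|S'\|_{\rm op}\le C\lambda\ell$. The conditional expectation of $S'$ given the first half is $S''=DU\,\mathbb E_\nu[gg^\top]\,U^\top D$. By Jensen's inequality it obeys the same two bounds.

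By Markov's inequality, some sample in the event has $\mathrm{KL}(\nu\|P)$, $\|S''\|_F^2$ and $\|S''\|_{\rm op}$ all within four times the bounds on their expectations. For this sample take $\Omega=\{d\nu/dP\ge1/2\}$. Since $t\log t-t+1\ge1/7$ on $[0,1/2]$, (3) gives $P(\Omega^c)\le56s/N$.

Finally, $\mathbb E_P[gg^\top1_\Omega]\preceq2\mathbb E_\nu[gg^\top]$ and $(I+(V_1+V_2)/N)^{-1}\preceq D^2$. Hence the ordered eigenvalues of $S$ are at most twice those of $S''$. ∎

Part (a) of the next lemma is of a type known in robust estimation (Diakonikolas, Kane, and Pensia 2020). We prove it with the barrier of Batson, Spielman, and Srivastava (2012), randomized as in Srivastava and Vershynin (2013) and weighted as in Cohen, Nelson, and Woodruff (2016).

**Lemma A.3 (Trimmed Gram matrices).** *Let $\xi_1,\dots,\xi_B,\xi_1',\dots,\xi_B'$ be i.i.d. with $\mathbb E\xi\xi^\top=\Gamma$.*

*(a) With probability at least $1-e^{-cB}$, some $\mathcal I$ with $|\mathcal I|\ge0.99B$ has $\|\sum_{\mathcal I}\xi_i\xi_i^\top\|_{\rm op}\le C(\operatorname{tr}\Gamma+B\|\Gamma\|_{\rm op})$.*

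*(b) With probability at least $1-2e^{-cB}$, some $\mathcal I,\mathcal I'$ of size at least $0.99B$ have*
$$\big\|(\langle\xi_i,\xi_j'\rangle)_{\mathcal I\times\mathcal I'}\big\|_{\rm op}^2\le CB\big(\|\Gamma\|_F^2+B\|\Gamma\|_{\rm op}^2\big).$$

*Proof.* (a) Assume $\Gamma\ne0$ and let $u_i=1000(\operatorname{tr}\Gamma+i\|\Gamma\|_{\rm op})$. Process the vectors in order, writing $V_i$ for the sum of the outer products kept so far. We maintain $V_i\prec u_iI$ and $\Phi_i:=\operatorname{tr}\Gamma(u_iI-V_i)^{-1}\le1/1000$.

With $E=(u_iI-V_{i-1})^{-1}$, the resolvent identity gives
$$\operatorname{tr}\Gamma E\le\Phi_{i-1}-1000\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma E^2.$$
Keep $\xi_i$ if $\xi_i^\top E\xi_i\le1/2$ and $\xi_i^\top E\Gamma E\xi_i\le500\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma E^2$. In that case $V_i\prec u_iI$, and the Sherman–Morrison formula gives
$$\Phi_i=\operatorname{tr}\Gamma E+\frac{\xi_i^\top E\Gamma E\xi_i}{1-\xi_i^\top E\xi_i}\le\Phi_{i-1}.$$
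Discarding $\xi_i$ also preserves both invariants. By Markov's inequality, each of the two conditions fails with conditional probability at most $1/500$. Azuma's inequality then bounds the number of discards by $0.01B$ with probability at least $1-e^{-cB}$.

(b) Apply (a) to the vectors $\Gamma^{1/2}\xi_i$. The matrix $\Xi$ with rows $\xi_i$, $i\in\mathcal I$, then satisfies $\|\Xi\Gamma\Xi^\top\|_{\rm op}\le C(\|\Gamma\|_F^2+B\|\Gamma\|_{\rm op}^2)$. Given $\Xi$, apply (a) to the vectors $\Xi\xi_j'$. Their second moment is $\Xi\Gamma\Xi^\top$, whose trace is at most $B$ times its operator norm. ∎

### A.3 Proof of Theorem 3.1

Fix $\theta$ and one domain, and let $P$ be the law of $g$, with mean $\mu$. We claim that, with probability at least $1-8e^{-s}$, the preference passes if $\operatorname{dist}(\mu,\{h\le\tau\})\le\zeta$ and fails if $h(\mu)\ge\varepsilon$.

The claim implies the theorem. Under $H_0$, apply it in both domains to a net point near the witnessing preference. Under $H_1$, use $\Delta\le\Delta^{\rm lin}$ and a union bound over $\Theta_0$.

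*Consequences of the sample size.* We may assume $N\ge C_0\mathsf N(\tau,\varepsilon)$, where $C_0$ is chosen after all other constants. Then $N\ge C_0(s+r)/\varepsilon^2$, so $k\ge\max(r,s)$ and $\eta\le\varepsilon/1000$. From $N\ge d\rho^{2/3}$ we get $\lambda\le2(d/s)^{1/3}$ and $s/(N\varepsilon)\le(s/d)^{2/3}$.

Put $\phi=d\sqrt\lambda/N$ and $t=\chi\tau+\zeta+\eta$. Since $\phi\le d/N+(d/N)^{3/2}$, we have $\phi\rho\le2/C_0$. Also $t/\varepsilon\le\chi\tau/\varepsilon+C(s/d)^{2/3}$. The definition of $\rho$ now gives
$$\frac{\sqrt{Bd\lambda}}{N\varepsilon^2}+\frac{B\lambda\ell}{N\varepsilon^2}+\frac{\phi\,t\,\ell^{3/2}}{\varepsilon^3}\le C\phi\rho\le\frac{2C}{C_0}.\tag{4}$$

*The first fold.* Call it accurate if $\max_{\mathcal Y}|\langle y,\bar g-\mu\rangle|\le\varepsilon/100$. By Hoeffding's inequality, accuracy fails with probability at most $2e^{3k}e^{-5k}\le e^{-s}$.

We show below that the conditional error probability is at most $6e^{-s}$ whenever the fold is accurate and flat. The accurate folds with larger conditional error then form a permutation-invariant event containing no flat sample. By Lemma A.2 this event has probability below $e^{-s}$, and the claim follows. So fix an accurate flat fold, with its $\Omega$ and $S$.

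*Removing the exceptional set.* For the analysis only, replace each observation outside $\Omega$ in the other two folds by a fresh draw from $\tilde P=P(\cdot\mid\Omega)$. The resulting observations $\tilde g_j$ are i.i.d. from $\tilde P$. Their mean $\tilde\mu$ satisfies $\|\tilde\mu-\mu\|\le2C_1s/N\le\eta$.

Each block is altered with probability at most $C_1s/B\le1/200$, for $C_2$ large. Except with probability $2e^{-cB}$, at most $0.01B$ blocks of each fold are altered.

Let $\tilde Y_i$ be the modified block means, put $\xi_i=W(\tilde Y_i-\tilde\mu)$, and define $\xi_j'$ likewise. Their covariance satisfies $\Gamma\preceq2S/b\preceq4BS/N$. By Lemma A.3(b) and (4), except with probability $2e^{-cB}$ there are $\mathcal I,\mathcal I'$ of size at least $0.99B$ with
$$\big\|(\langle\xi_i,\xi_j'\rangle)_{\mathcal I\times\mathcal I'}\big\|_{\rm op}\le CB\,\frac{\sqrt{Bd\lambda}+B\lambda\ell}N\le\frac{Ba^2}{10}.\tag{5}$$

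*The null case.* Here $\tilde\mu\in\mathcal C$. On unaltered blocks, $G(\tilde\mu)_{ij}=\langle\xi_i,\xi_j'\rangle$. So $\theta$ passes by (5).

*The alternative case.* Every $u\in\mathcal C$ satisfies
$$\|\tilde\mu-u\|\ge h(\tilde\mu)-h(u)\ge\varepsilon-\tau-\zeta-2\eta\ge0.49\,\varepsilon,\qquad\max_{\mathcal Y}|\langle y,\tilde\mu-u\rangle|\le\varepsilon/25.$$
By (2), the vector $v_u=W(\tilde\mu-u)$ has $|v_u|\ge a$.

Assumption 2.2 gives $\operatorname{dist}(u,R)\le t$, and $W$ vanishes on $R$, so $Wu\in tWK^\circ$. Let $y_0$ be the unit vector along $W\tilde\mu$, or zero if $W\tilde\mu=0$. Every direction $v_u/|v_u|$ then lies in
$$\mathcal T=\{y:|y|\le1\}\cap\Big([-1,1]\,y_0+\frac ta(I-y_0y_0^\top)WK^\circ\Big).$$
By Lemma A.1 and (F2), $w(\mathcal T)\le1+Ctd\ell/(\varepsilon^2\sqrt N)$.

Define $F=\sup_{y\in\mathcal T}\sum_i\min\{1,10|\langle\xi_i,y\rangle|/a\}$. Symmetrization and contraction give
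$$\mathbb EF\le\frac Ca\Big(B\|\Gamma\|_{\rm op}^{1/2}+\mathbb E\sup_{y\in\mathcal T}\sum_i\sigma_i\langle\xi_i,y\rangle\Big).$$
Given the signs, the last sum consists of independent centered terms, one for each observation. Symmetrize those terms, then apply (F2) and (F3), using $|W\tilde g_j|^2\le d$. The last expectation is at most
$$\frac Cb\,\mathbb E\Big\|\sum_j(W\tilde g_j)(W\tilde g_j)^\top\Big\|_{\rm op}^{1/2}w(\mathcal T)\le\frac Cb\sqrt{N\lambda\ell}\;w(\mathcal T).$$
Therefore, by (4),
$$\frac{\mathbb EF}B\le C\sqrt{\frac{B\lambda\ell}{N\varepsilon^2}}+C\,\frac{\phi\,t\,\ell^{3/2}}{\varepsilon^3}\le0.005.$$
By bounded differences, $F\le0.01B$ in both folds except with probability $2e^{-cB}$. On this event, for each $u\in\mathcal C$, all but $0.01B$ blocks satisfy $|\langle\xi_i,v_u\rangle|\le|v_u|^2/10$, and likewise for $\xi_j'$.

Now take any $u\in\mathcal C$ and any submatrix allowed in Step 3. Delete these exceptional blocks, the altered blocks, and the blocks outside $\mathcal I,\mathcal I'$. At least $0.87B$ rows and columns remain, and on them
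$$G(u)_{ij}=\big(|v_u|^2+\langle\xi_i+\xi_j',v_u\rangle\big)+\langle\xi_i,\xi_j'\rangle.$$
The bracket is at least $0.8a^2$ in every entry. By (5), the operator norm is at least $(0.8\cdot0.87-0.1)Ba^2>Ba^2/10$. So $\theta$ fails.

The conditional error is at most $6e^{-cB}$, which is at most $6e^{-s}$ for $C_2$ large. ∎

*Proof of Corollary 3.4.* At most one window straddles the change, so any alarm involves a rejection on an i.i.d. window. Under $H_0$, each such window rejects with probability at most $\delta$, and there are at most $T$ of them. Under $H_1$, the first two complete windows after the change end within $3m$ observations, and each rejects with probability at least $1-\delta$. ∎

### A.4 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, because the stated conditions give $\rho\le3\sqrt{s/d}/\varepsilon^2$.

In all lower bounds, $z_0=0$, $f=-\langle g,z\rangle$, and $g=0$ under $\mathbb P_0$. In this subsection the null instances have gap zero, so they belong to $H_0$ for every $\tau$.

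Consider an experiment with $M$ groups whose types are $x\in\{0,1\}^M$. Group $j$ independently receives a law drawn from a prior $\pi_{x_j}$. Each observation selects a uniform group and reports its label and a draw from its law.

**Lemma A.4 (Hiding a code).** *There are universal $c_1>0$ and $M_0$ with the following property. Suppose the $n_0$-sample mixtures under $\pi_0$ and $\pi_1$ are within total variation $8/9$, that $M\ge M_0$, and that $m\le M(n_0+1)/100$. Then some $\mathcal D\subset\{0,1\}^M$ satisfies:*

*(a) the laws of the data for $x$ uniform on $\mathcal D$ and on $\{0,1\}^M$ are within total variation $0.02$;*

*(b) with probability at least $0.99$, a uniform $x\in\{0,1\}^M$ has Hamming distance at least $c_1M$ from $\mathcal D$.*

*Proof.* At most $0.01M$ groups receive more than $n_0$ observations. Reveal their types. For every other group, the two mixtures share a component of mass $1/9$, so its data can be simulated by revealing its type with probability $8/9$. The data are thus a randomized function of $x$ restricted to an independent random set. For large $M$, this set has size at most $0.92M$ with probability at least $0.99$.

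Let $\mathcal D$ be the row space over $\mathbb F_2$ of a uniform $\lfloor0.95M\rfloor\times M$ matrix. Any fixed set of at most $0.92M$ columns is linearly independent with probability at least $1-2^{1-0.03M}\ge0.99$. A uniform codeword is then uniform on those coordinates. Averaging yields a matrix for which (a) holds.

For (b), choose $c_1$ so that Hamming balls of radius $c_1M$ contain at most $2^{0.04M}$ points. ∎

*Confidence.* Let $\mathcal Z=[-1,1]^D$. Given laws $p,q$ on $D$ symbols, let $g=e_j$ with probability $p_j/2$ and $g=-e_j$ with probability $q_j/2$. The gap is $\mathrm{TV}(p,q)$, and one observation can be simulated by one draw from $p$ or $q$. Taking $D=d$, (F4) gives $m^\star\ge c\,\Psi(d,\log(16/\delta))$.

*Hidden preferences.* Let $M=\lfloor H/4\rfloor$. If $M<M_0$, the preceding bound suffices. Otherwise put $D=\lfloor d/(2M)\rfloor\ge2$ and $\varepsilon'=2\varepsilon/c_1$. Let $n_0+1$ be the sample complexity of the preceding instance in dimension $D$, at separation $\varepsilon'$ and error $1/3$. By (F4), $n_0+1\ge c\,\Psi(D,1)$.

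There are priors $\Lambda_0$ on instances of gap zero and $\Lambda_1$ on instances of gap at least $\varepsilon'$ whose $n_0$-sample mixtures are within total variation $2/3$. Otherwise the minimax theorem, on this finite sample space, would give an $n_0$-sample test whose two worst-case errors sum to at most $1/3$.

Give each group two cells of $D$ coordinates, sampled with equal probability, and let $\mathcal Z=[-1,1]^{2DM}$. The two cell laws are drawn from $\Lambda_0\otimes\Lambda_1$ for type $0$ and from $\Lambda_1\otimes\Lambda_0$ for type $1$. The two $n_0$-sample mixtures are within total variation $1-(1/3)^2=8/9$. Take $\Theta=\mathcal D$ from Lemma A.4.

The preference $\theta$ multiplies gradients from the first cell of group $j$ by $1-\theta_j$, and those from the second cell by $\theta_j$. Hence
$$\Delta(x,\mathbb P_1)=0,\qquad\Delta(\theta,\mathbb P_1)\ge\frac{\varepsilon'\|\theta-x\|_1}{2M}.$$
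A codeword $x$ gives an instance of $H_0$. A uniform $x$ gives an instance of $H_1$ with probability at least $0.99$. By Lemma A.4(a), no test has both errors at most $1/10$, so
$$m^\star>M(n_0+1)/100\ge cM\,\Psi(D,1)\ge c'\,\Psi(d,H).$$

*Active constraints.* Let $M=r-1$. If $M<M_0$, the confidence bound again suffices. Put $\beta=\varepsilon/c_1$. An observation from group $j$ is a sign $\sigma$ of mean $\beta(-1)^{x_j}$, so Lemma A.4 applies with $n_0=\lfloor c/\beta^2\rfloor$. Set
$$g=\big(-(1-2c_1)\beta,\ \sigma e_j\big),\qquad\mathcal Z=\operatorname{conv}\Big(\{0\}\cup\big\{\tfrac12\big(1,((-1)^{y_j})_j\big):y\in\mathcal D\big\}\Big)\subset\mathbb R^r.$$
Both assumptions hold, with $R$ the whole space. The vertex indexed by $y$ improves on $z_0$ by $\beta(c_1-\|x-y\|_1/M)$. The gap is therefore $\varepsilon$ for codewords, and it is zero with probability at least $0.99$ for uniform $x$. Thus $m^\star\ge cr/\varepsilon^2$.

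The three bounds together prove the theorem, since $\Psi(d,\cdot)$ is subadditive. ∎

### A.5 Proof of Theorem 3.3

The construction uses alternating $\ell_1$ and $\ell_\infty$ sums, as in Figiel, Lindenstrauss, and Milman (1977). It also uses moment matching, as in Wu and Yang (2016), applied here to the shape of the signal's support.

Put $L=\lceil\sqrt\ell\rceil$ and $A=(2\ell)^L$. Two ranges follow from earlier bounds. If $\tau/\varepsilon<A^3/\sqrt d$, use $m^\star\ge c\sqrt d/\varepsilon^2$. If $\varepsilon>A^{-2}$, use (F5) with $\mathcal Z=[-1,1]^d$ and $g=(e_X-q)/2$.

In the remaining range, let $\beta=2A\varepsilon\le1$, and now let $k$ denote the least integer with $\beta2^{L-k}\le\tau$. For large $d$,
$$k>L,\qquad2^k\le A^2\varepsilon/\tau\le\sqrt d/A.$$
In particular $k\le\ell$, and $M:=\lfloor d/4^k\rfloor\ge A^2/2$.

*The norm.* Take a tree of depth $k$ in which the four children of each internal node form a $2\times2$ array. For a vector indexed by the leaves, define recursively $\|v\|=\sum_{i=1}^2\max_{j=1,2}\|v_{ij}\|$, with absolute values at the leaves. Take the $\ell_1$ sum of $M$ such trees, and let $\mathcal Z$ be the dual unit ball. The gap is $\|\mathbb Eg\|$, and Assumption 2.2 holds with $r=0$ and $\chi=1$.

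For $x\in\{0,1\}^k$, generate a random set $S_x$ of $2^k$ leaves as follows. Starting at the root, each retained node on level $i$ independently keeps a uniform row of its children if $x_i=0$, and a uniform column if $x_i=1$. Each leaf is retained with probability $2^{-k}$. Any vector of signs on $S_x$ has norm $2^{|x|}$, where $|x|=\sum_ix_i$.

*The observations.* Each tree has hidden parameters $x$, $S=S_x$, and independent fair signs $(\sigma_j)_{j\in S}$. An observation selects a uniform tree and a fresh set distributed as $S_0$. It places independent signs on that set, with mean $\beta\sigma_j$ at leaves $j\in S$ and mean zero elsewhere. Thus $\|g\|=1$ and
$$\|\mathbb Eg\|=\frac\beta M\sum_{\text{trees}}2^{|x|-k}.\tag{6}$$

*The priors.* Lagrange interpolation gives $p(k)=\sum_{i=0}^Lc_ip(i)$ for every polynomial $p$ of degree at most $L$. The coefficients satisfy $\sum_ic_i=1$ and $\sum_i|c_i|\le(2k)^L/L!\le A$. Let $A_0=\sum_ic_i^+=1+\sum_ic_i^-$.

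Under the null prior, $|x|=i$ with probability $c_i^+/A_0$. Under the alternative prior, $|x|=i$ with probability $c_i^-/A_0$, and $|x|=k$ with probability $1/A_0\ge1/A$. Given its weight, $x$ is uniform, and the trees are independent. The first $L$ moments of $|x|$ agree under the two priors, so they have the same marginal on any $L$ coordinates.

By (6), the null gap is always at most $\beta2^{L-k}\le\tau$. Under the alternative, at least $M/(2A)$ trees have $|x|=k$ with probability $1-o(1)$. The gap is then at least $\varepsilon$.

*Indistinguishability.* Let $\nu=1/(A\beta^2)\ge A/4$ and $m=\lfloor M2^k\nu/6\rfloor$. The number of times $n_j$ that leaf $j$ is observed is binomial with mean at most $\nu/6$. Hence all counts are at most $\nu$, except with probability $d2^{-\nu}=o(1)$. Condition on observation supports with this property; the supports are independent of the hidden parameters.

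Fix one tree. Relative to fair signs, its data have density $\prod_{j\in S}(1+Q_j)$ after averaging over $\sigma$, where
$$1+Q_j=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^{n_j}(1+\beta\sigma g_{ij})$$
and $g_{ij}$ is the $i$th sign seen at leaf $j$. Under fair signs the $Q_j$ are independent and centered, with $\mathbb EQ_j^2\le\cosh(n_j\beta^2)-1\le A^{-2}$. Averaging over $S$ gives the orthogonal expansion
$$\sum_Vp_x(V)\prod_{j\in V}Q_j,\qquad p_x(V)=\Pr(V\subseteq S_x).$$

The probability $p_x(V)$ is a product of one factor for each internal node on the paths from the root to $V$. A node where those paths do not branch contributes $1/2$, whatever $x$ is. For nonempty $V$ there are at most $|V|-1$ branching nodes, so $p_x(V)$ depends on at most $|V|-1$ coordinates of $x$. All terms with $|V|\le L$ therefore cancel between the two priors.

For each $x$, the remaining terms have squared $L_2$ norm at most
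$$\Big(\frac k{A^2}\Big)^L\sum_Vp_x(V)^2k^{-|V|}=\Big(\frac k{A^2}\Big)^L\,\mathbb E\Big(1+\frac1k\Big)^{|S_x\cap S_x'|},$$
where $S_x'$ is an independent copy of $S_x$. The common nodes of the two sets form a branching process with $0$ or $2$ children, each with probability $1/2$. Its generating function maps $1+u$ to $1+u+u^2/2$, which lowers $1/u$ by at most $1/2$. After $k$ steps from $u=1/k$ we have $u\le2/k$, so the last expectation is at most $3$.

The total variation for one tree is thus at most $\sqrt3A^{-L/2}\le\sqrt3(2\ell)^{-\ell/2}=o(1/d)$. Summing over the $M$ trees gives $o(1)$. No test with $m$ observations has both errors at most $1/10$, and so
$$m^\star>\frac{M2^k\nu}6\ge\frac{d\tau}{48A^5\varepsilon^3}\ge\frac{d\tau}{A^6\varepsilon^3}.$$

For the second assertion, either stated condition gives $\rho\ge1$, so $\rho^{2/3}\le\rho$. Theorem 3.1 then yields
$$m^\star\le C\ell^{3/2}\Big\{\frac{\sqrt{ds}+r}{\varepsilon^2}+\frac{d\tau}{\varepsilon^3}\Big\}.$$
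Since $A=d^{o(1)}$, this matches the bound just proved combined with Theorem 3.2. ∎
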